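# The Price of Specialisation: Consistency, Sharp Rates and Poisoning for α-Rényi Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several recent alternatives to Bayesian inference score an ensemble by how well its members predict together. This lets members specialise in different parts of the data, and it also lets them specialise in noise. We determine the resulting statistical cost. For a general class of ensemble losses, we identify the exact regularisation weight above which the posterior is consistent on every countable well-specified model. Below this weight it can be inconsistent even when the truth has prior mass $1/2$. The threshold equals $1$ for Bayes and for no other loss, equals $m$ for PAC$^m$-Bayes, and is infinite for $\alpha$-Rényi and predictively oriented posteriors. For $\alpha$-Rényi ensembles with $\alpha<1$ we then find the worst-case sample complexity for every ensemble size, with no logarithmic gap. The best-tuned posterior has rate exponent $1/(1+\alpha)$. Finally, we quantify protection against data poisoning. With equal weights, $M$ particles improve on a single model by at most a factor of order $\log M$, whereas learned weights give a factor of order $M$.

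## 1 Introduction

Post-training data for language models is heterogeneous, and a single fine-tuned model has to average over its conflicts. Cordero-Encinar, Tyukin and Duncan [6] propose to learn a distribution $Q$ over adapters instead, using the loss

$$\ell_\alpha(Q;x,y)=-\frac1\alpha\log\int p_\theta(y\mid x)^\alpha\,Q(d\theta),\qquad \alpha\in(0,1], \tag{1}$$

and the penalty $\lambda\,\mathrm{KL}(Q\|\pi)$ for a prior $\pi$. The limit $\alpha\to0$ gives the Bayesian loss $\ell_0$, and $\alpha=1$ gives predictively oriented posteriors [14]. PAC$^m$-Bayes [16] and jointly trained deep ensembles [10] interpolate between the same endpoints in other ways. In each case an example is cheap as soon as some members explain it well.

Two arguments in [6] support this approach. At the population level, a well-specified $\alpha$-Rényi ensemble with $\alpha<1$ collapses onto the truth, so nothing appears to be lost when specialists are unnecessary. Also, examples send their gradients mainly to the members that already fit them, which suggests that poisoned data can be confined to a few members.

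Neither argument describes the ensemble learned from a finite sample. Every sample contains unlikely responses, and the members can divide these among themselves and memorise them. Joint training is known to overfit in practice [10], and there are risk upper bounds for the predictive endpoint [9, 14, 15]. To our knowledge, it has not been determined how much regularisation these objectives need, or what error and robustness $\alpha$-Rényi ensembles achieve.

In this paper we answer these questions. Our contributions are:

1. We give a consistency threshold $\lambda^\star$ for a general ensemble loss, which can be read off from its influence function (Theorem 1). At the usual weight $\lambda=1$, every such loss other than the Bayesian one is inconsistent on some countable well-specified model.
2. We show that an $M$-particle $\alpha$-Rényi ensemble needs as much data as
$$\frac{M\log\big(1+(u-1)/M\big)}{\log u},\qquad u=(S/\Delta)^\alpha,$$
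separate models, where $S$ is the number of possible responses and $\Delta$ is the target error. The upper and lower bounds match up to a factor depending only on $1-\alpha$ (Theorems 2 and 3).
3. We prove that the exact posterior tolerates adversarial poisoning, that equally weighted particles lose almost all of this protection, and that learned weights restore it at a rate which we determine (Proposition 1, Theorems 4 and 5).

Proofs are given in App. A, and earlier work is discussed in App. B.

## 2 Setup

### 2.1 Models and risks

We observe $N$ independent examples $z_i=(x_i,y_i)$ with a common law. The prompt $x$ has an arbitrary distribution. The response $y$ has conditional law $p^\star(\cdot\mid x)$ on a countable set of size $S$. For responses of $T$ tokens from a vocabulary of size $V$, we have $S=V^T$. For preference optimisation, $x$ contains two candidates, $y$ records the preferred one, and $S=2$.

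Given models $\{p_\theta:\theta\in\Theta\}$, write $\rho_\theta(z)=p_\theta(y\mid x)/p^\star(y\mid x)$, so that $\mathbb E\rho_\theta\le1$. We measure error by

$$h^2(p)=1-\mathbb E\sqrt{p(Y\mid X)/p^\star(Y\mid X)},\qquad \mathcal H(Q)=\int h^2(p_\theta)\,Q(d\theta).$$

The mixture $p_Q=\int p_\theta\,dQ$ satisfies $h^2(p_Q)\le\mathcal H(Q)$. Our upper bounds concern $\mathcal H(Q)$ and our lower bounds concern $h^2(p_Q)$, so each result applies to both the members and their mixture.

A problem has *complexity $d$* if $\Theta$ is countable and contains some $\theta^\star$ with $p_{\theta^\star}=p^\star$ and $\pi(\theta^\star)\ge e^{-d}$. Throughout, $\eta=1-\alpha$, and $c,C$ denote positive absolute constants.

### 2.2 Ensemble losses

**Definition 1.** An *ensemble loss* has the form $\ell(Q;z)=-\Lambda(\nu)$, where $\nu$ is the law of $\log p_\theta(y\mid x)$ under $\theta\sim Q$. The functional $\Lambda$ is defined on laws on $[-\infty,\infty)$ with support bounded above, and satisfies the following.

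- **(E1)** Translating $\nu$ by a constant adds that constant to $\Lambda(\nu)$.
- **(E2)** $\int t\,d\nu\le\Lambda(\nu)\le\log\int e^t\,d\nu$.
- **(E3)** There is a non-decreasing *influence function* $I$ such that $\Lambda(\nu)\le\int I\,d\nu$ for all $\nu$, and
$$\lim_{w\downarrow0}w^{-1}\Lambda\big((1-w)\delta_0+w\nu\big)=\int I\,d\nu$$
for all finitely supported $\nu$ on $\mathbb R$.

Condition (E2) says that $\ell_1\le\ell\le\ell_0$, and it implies $t\le I(t)\le e^t-1$. Condition (E3) is the tangent inequality for a differentiable loss that is convex in $Q$.

**Training objectives.** We write $\widehat Q$ for any measurable minimiser of

$$\sum_{i=1}^N\ell(Q;z_i)+\lambda\,\mathrm{pen}(Q). \tag{2}$$

For the *posterior*, which we label $M=\infty$, the minimum is over all $Q$ and $\mathrm{pen}(Q)=\mathrm{KL}(Q\|\pi)$. For the *$M$-particle ensemble*, $\Theta$ is countable, $Q=\frac1M\sum_j\delta_{\theta_j}$, and we use the prior potential of [6],

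$$\mathrm{pen}(Q)=-\frac1M\sum_j\log\pi(\theta_j)\ \ge\ \mathrm{KL}(Q\|\pi).$$

## 3 The statistical price of specialisation

### 3.1 A threshold for consistency

For real $m\ge1$, let

$$I_m(t)=m\log\Big(1+\frac{e^t-1}{m}\Big),\qquad I_\infty(t)=e^t-1.$$

This is continuous and non-decreasing in $m$. For an ensemble loss with influence function $I$, define

$$\lambda^\star=\min\{m\in[1,\infty]:\ I(t)\le I_m(t)\text{ for all }t\in\mathbb R\}. \tag{3}$$

**Theorem 1 (Consistency threshold).** *Fix an ensemble loss and $\lambda>0$. Let $\widehat Q$ minimise the posterior objective (2) up to an additive error $\lambda$.*

1. *If $\lambda>\lambda^\star$, then on every problem of complexity $d$,*
$$\mathbb E\,\mathcal H(\widehat Q)\le\frac{d+1}{\gamma N},\qquad \gamma=\frac{\min\{\lambda^\star/\lambda,\ 1-\lambda^\star/\lambda\}}{2(\lambda^\star)^2}.$$
2. *If $\lambda<\lambda^\star$, there is a countable well-specified model, not depending on $N$, such that*
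$$\liminf_{N\to\infty}h^2(p_{\widehat Q})>0\quad\text{almost surely}.$$
*Its responses are binary, all its probabilities are bounded away from $0$ and $1$, and $\pi(\theta^\star)=1/2$.*

**Example 1.** The following are ensemble losses.

| Loss | $I(t)$ | $\lambda^\star$ |
|---|---|---|
| Bayes, $\ell_0$ | $t$ | $1$ |
| PAC$^m$-Bayes, $-\mathbb E_{\theta_{1:m}\sim Q^{\otimes m}}\log\frac1m\sum_jp_{\theta_j}$ | $I_m(t)$ | $m$ |
| $\alpha$-Rényi, $0<\alpha\le1$ | $(e^{\alpha t}-1)/\alpha$ | $\infty$ |
| $(1-\beta)\ell_0+\beta\ell_1$, $0<\beta\le1$ | $(1-\beta)t+\beta(e^t-1)$ | $\infty$ |

Thus $\lambda^\star$ is the size of the smallest plain mixture that rewards a dissenting member at least as much as the given loss does.

**Corollary 1 (A characterisation of the Bayesian loss).** *At $\lambda=1$, the only ensemble loss whose posterior predictive is consistent on every problem of finite complexity is $\ell_0$. For the $\alpha$-Rényi loss with any $\alpha\in(0,1]$, no fixed $\lambda>0$ has this property.*

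### 3.2 Effective size of an $\alpha$-Rényi ensemble

The threshold for (1) is infinite because its influence function grows exponentially. Large likelihood ratios require rare responses, however, so only ratios up to some level $r$ matter at a given accuracy. For $r>1$ and $M\in[1,\infty]$, define the *effective ensemble size*

$$\mathfrak m(r)=\frac{I_M(\alpha\log r)}{\alpha\log r}. \tag{4}$$

**Lemma 1 (Properties of the effective size).** *The function $\mathfrak m$ is non-decreasing, and $\mathfrak m(br)\le b\,\mathfrak m(r)$ for $b\ge1$. Moreover,*

$$\max\big\{1,\tfrac12\min(M,r^{\alpha/2})\big\}\le\mathfrak m(r)\le\min(M,r^\alpha).$$

Responses of probability below $1/r$ enter through

$$\tau(r)=\mathbb E\log_+\frac{1}{r\,p^\star(Y\mid X)}\le\frac Sr.$$

**Theorem 2 (Oracle inequality).** *Let $\ell=\ell_\alpha$ with $\alpha\in(0,1)$, let $1\le M\le\infty$ and $r>1$, and set $\kappa=4\mathfrak m(r)/\eta$. If $\lambda\ge\kappa$, then for every $p^\star$ and every prior,*

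$$\eta\,\mathbb E\,\mathcal H(\widehat Q)\le\inf_Q\Big\{\int\mathbb E[-\log\rho_\theta]\,Q(d\theta)+\frac\lambda N\,\mathrm{pen}(Q)\Big\}+\tau(r),$$

*where the infimum is over the ensembles allowed in (2). If instead $\lambda=0$ and $\Theta$ consists of $K$ models including $p^\star$, the right-hand side may be replaced by $\kappa(\log K)/N+\tau(r)$.*

On a problem of complexity $d$ the infimum is at most $\lambda d/N$. If the responses have finite conditional entropy, then $\tau(r)\to0$ as $r\to\infty$. Any schedule with $\lambda_N\to\infty$ and $\lambda_N/N\to0$ therefore restores consistency.

### 3.3 Sharp sample complexity

Fix $\alpha$, $M$, $S$ and $d$. Let $N^\star(\Delta)$ be the least integer such that, for each $N\ge N^\star(\Delta)$, some $\lambda$ gives expected risk at most $\Delta$ on all problems with $S$ responses and complexity $d$. The risk may be either $\mathcal H(\widehat Q)$ or $h^2(p_{\widehat Q})$.

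**Theorem 3 (Sample complexity).** *Let $\alpha\in(0,1)$, $1\le M\le\infty$, $2\le S<\infty$, $\Delta\le c$ and $d\ge C\log(S/\Delta)$. Then*

$$c\;\mathfrak m(S/\Delta)\,\frac d\Delta\ \le\ N^\star(\Delta)\ \le\ \frac{C}{\eta^3}\;\mathfrak m(S/\Delta)\,\frac d\Delta .$$

*The same bounds hold for unregularised training over well-specified families of at most $e^d$ models.*

The condition on $d$ gives a model room to store one rare response. A single model has $\mathfrak m=1$, so $\mathfrak m(S/\Delta)$ is the factor by which joint training increases the data requirement. Three cases are worth recording.

- **The posterior.** For $M=\infty$ and fixed $\alpha$,
$$N^\star(\Delta)\asymp\frac{S^\alpha\,d}{\Delta^{1+\alpha}\log(S/\Delta)}.$$
The error therefore decays like $(d/N)^{1/(1+\alpha)}$, up to the displayed logarithm. As $\alpha$ increases, the exponent moves continuously from the Bayesian value $1$ towards $1/2$.
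- **Long responses.** If $\alpha T\log V\ge2\log M$, then $\mathfrak m\ge M/2$. The ensemble pays for every particle, although one particle would have sufficed.
- **Free specialisation.** The factor $\mathfrak m$ stays bounded exactly when $\min\{M,\alpha\log(S/\Delta)\}$ does. For large ensembles, this requires $\alpha\lesssim1/(T\log V+\log(1/\Delta))$.

In the lower bound, each rival model memorises a few rare responses, and all rivals share a small systematic error. By covering different parts of the sample, they gain enough together to outweigh that error. Since the error is shared, averaging their predictions does not remove it.

## 4 Robustness to poisoning

An adversary now inspects the sample and replaces at most $\varepsilon N$ examples by arbitrary ones. In this section $\alpha\in(0,1)$, and all model probabilities are positive.

### 4.1 The $\alpha$-Rényi posterior

**Proposition 1 (Robustness of the posterior).** *Let $M=\infty$, $r>1$ and $\lambda\ge4\mathfrak m(r)/\eta$. On every problem of complexity $d$, and against every adversary,*

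$$\eta\,\mathbb E\,\mathcal H(\widehat Q)\le\frac{3\varepsilon}{\alpha}+\frac{\lambda d}{N}+\tau(r).$$

The bound does not depend on how unlikely the poisoned examples are. For the exact posterior, the quarantine effect suggested in [6] therefore holds without any assumption on the diversity of $Q$.

### 4.2 Finite-particle ensembles

Take $\lambda=0$ and $M<\infty$. A *$(K,B)$-family* consists of at most $K$ models, includes $p^\star$, and satisfies $|\log\rho_\theta|\le B$ everywhere, where $B\ge2$. If token probabilities are bounded below, $B$ is proportional to the response length. The results below include the case $M=1$, where the poisoning error is of order $\varepsilon B$.

**Theorem 4 (Equal weights).** *Write $\mathfrak m=\mathfrak m(e^B)$. On every $(K,B)$-family,*

$$\eta\,\mathbb E\,\mathcal H(\widehat Q)\le2\varepsilon B+\frac{4\mathfrak m\log K}{\eta N}.$$

*If $M\le\min(\varepsilon N,K-1)$, there are a $(K,B)$-family and an attack such that*

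$$\mathbb E\,h^2(p_{\widehat Q})\ge c\min\{1,\varepsilon\Gamma_{\rm eq}\},\qquad \Gamma_{\rm eq}=\min\Big(B,\frac1\alpha\Big)+\frac{B\mathfrak m}{M}.$$

*Here $\Gamma_{\rm eq}\ge B/2$ when $M\le e^{\alpha B/2}$, and $\Gamma_{\rm eq}\ge B/(2\log(2\mathfrak m))$ always.*

For long responses, equally weighted particles are thus no more robust than one model. The attack uses $M$ different triggers and captures one particle with each.

This can be repaired by minimising $\sum_i\ell_\alpha(Q;z_i)$ over all $Q=\sum_{j=1}^Mq_j\delta_{\theta_j}$, with the weights $q_j$ learned as well. Write $\mathrm{LM}(u)=(u-1)/\log u=\int_0^1u^s\,ds$.

**Theorem 5 (Learned weights).** *Set*

$$\Gamma_{\rm lw}=\min\Big\{B,\ \frac1\alpha+\frac BM\Big\},\qquad \mathfrak n=\mathrm{LM}\big(\min\{M,e^{\alpha B}\}\big),\qquad \mathcal E=\varepsilon\,\Gamma_{\rm lw}+\frac{\mathfrak n\log K}{N}.$$

*If $\log K\ge B$, the ensemble with learned weights satisfies $\mathbb E\,\mathcal H(\widehat Q)\le C\eta^{-3}\mathcal E$ on every $(K,B)$-family. If also $\log K\ge CB$, $M\le\min(\varepsilon N,K-1)$ and $\mathcal E\le1$, then some $(K,B)$-family and attack give $\mathbb E\,h^2(p_{\widehat Q})\ge c\,\mathcal E$.*

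With $\alpha=1/2$ and $2\le M\le B$, learned weights divide the poisoning error by a factor of order $M$, and multiply the estimation error by a factor of order $M/\log M$. With equal weights, in the range covered by Theorem 4, the same protection requires an effective size exponential in $M$.

## 5 Discussion

A loss that rewards members for fitting different examples also rewards them for memorising different examples, and its influence function measures this reward. Three prescriptions follow for $\alpha$-Rényi training. The regularisation weight should scale with the effective ensemble size. The parameter $\alpha$ should be chosen relative to the response length. If poisoning is a concern, the particle weights should be learned.

These are worst-case statements about global minimisers. A particular adapter family, or an optimiser that stops early, may behave better. The lower bounds concern these training objectives, and other estimators can avoid them (App. B). We have not settled the boundary case $\lambda=\lambda^\star$, the sharp dependence on $1-\alpha$, or whether $\Gamma_{\rm eq}$ is attained for all $M>e^{\alpha B/2}$.

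## Appendix A. Proofs

### A.1 Common tools

**The gain.** Let $\mathcal G(Q)=\sum_i[-\log p^\star(y_i\mid x_i)-\ell(Q;z_i)]$. Then $\widehat Q$ maximises $\mathcal G-\lambda\,\mathrm{pen}$, and $\mathcal G(\delta_{\theta^\star})=0$. By (E1), the $i$-th summand is $\Lambda$ applied to the law of $\log\rho_\theta(z_i)$. For the $\alpha$-Rényi loss it equals $\alpha^{-1}\log A(z_i)$, where $A=\int\rho_\theta^\alpha\,dQ$.

**Change of measure.** Suppose that $\mathbb E\,e^{f_\theta(Z)/\kappa}\le e^{-b\,h^2(p_\theta)/\kappa}$ for every $\theta$. Put

$$W=\int\exp\Big\{\frac1\kappa\Big(\sum_if_\theta(z_i)+bNh^2(p_\theta)\Big)\Big\}\pi(d\theta).$$

Then $\mathbb EW\le1$, so $\mathbb E\log W\le0$. The Donsker–Varadhan inequality gives, simultaneously for all $Q$,

$$bN\,\mathcal H(Q)\le\kappa\,\mathrm{KL}(Q\|\pi)-\int\sum_if_\theta(z_i)\,Q(d\theta)+\kappa\log W. \tag{5}$$

**The test prompt.** In every lower bound, the models other than $\theta^\star$ are called *rivals*, and there is a prompt $x_0$ of probability $\omega$ with responses in $\{0,1\}$. We set $p^\star(1\mid x_0)=1/4$, and $p_\theta(1\mid x_0)=3/4$ for all rivals. Any unassigned prompt probability goes to a prompt on which all models agree.

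Let $N_0$ count the examples at $x_0$. On each of them, the losses of any two ensembles differ by at most $\log3<2$, and $|\rho_\theta^{\pm\alpha}-1|/\alpha\le2$. Let $\hat w$ be the weight that $\widehat Q$ gives to the rivals. Since $h^2\ge\mathrm{TV}^2/2$ at $x_0$,

$$h^2(p_{\widehat Q})\ge\omega\,\hat w^2/8. \tag{6}$$

### A.2 The consistency threshold

**Proof of Theorem 1.** *Part 1.* Put $m=\lambda^\star$, $a=m/\lambda\in(0,1)$ and $v=1+(\rho_\theta-1)/m$. By (3) and the monotonicity of $I$, we have $e^{I(\log\rho_\theta)/\lambda}\le v^a$. Also $\sqrt v+1\le2(\sqrt{\rho_\theta}+1)$, so $|\sqrt v-1|\ge|\sqrt{\rho_\theta}-1|/(2m)$. Hence

$$1-\mathbb E\sqrt v=\frac{1-\mathbb Ev}2+\frac{\mathbb E(\sqrt v-1)^2}{2}\ge\frac{1-\mathbb E\rho_\theta+\mathbb E(\sqrt{\rho_\theta}-1)^2}{8m^2}=\frac{h^2(p_\theta)}{4m^2}.$$

Hölder's inequality and $\mathbb Ev\le1$ give

$$\mathbb Ev^a\le(\mathbb E\sqrt v)^{2\min(a,1-a)}\le e^{-\gamma h^2(p_\theta)}.$$

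Apply (5) with $f_\theta=I(\log\rho_\theta)$, $\kappa=\lambda$ and $b=\lambda\gamma$. By (E3), and by comparing $\widehat Q$ with $\delta_{\theta^\star}$,

$$\lambda\gamma N\,\mathcal H(\widehat Q)\le\lambda\,\mathrm{KL}(\widehat Q\|\pi)-\mathcal G(\widehat Q)+\lambda\log W\le\lambda(d+1)+\lambda\log W.$$

Taking expectations proves the claim.

*Part 2.* There is a real $t$ with

$$e^{I(t)/\lambda}>1+(e^t-1)/\lambda. \tag{7}$$

For $1\le\lambda<\lambda^\star$ this follows from (3). For $\lambda<1$, any $t\ne0$ works, because $I(t)\ge t$ and $u\mapsto u^{1/\lambda}$ is strictly convex.

Let $Y\sim\mathrm{Ber}(p)$, let $\rho(y)$ be the likelihood ratio of $\mathrm{Ber}(pe^t)$ to $\mathrm{Ber}(p)$, and put $\phi(y)=e^{I(\log\rho(y))/\lambda}$. Since $\phi(0)\ge\rho(0)^{1/\lambda}$,

$$\mathbb E\phi(Y)\ge1+p\big[e^{I(t)/\lambda}-1-(e^t-1)/\lambda\big]-O(p^2).$$

By (7), we may fix a small $p$ with $pe^t<1$ and $\mathbb E\phi(Y)>1$. We then fix $a\in(0,1)$ small enough that $\mathbb E\log(1-a+a\phi(Y))>0$.

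*The model.* The prompt is $x_0$ with probability $\omega$, and otherwise it is uniform on $[0,1]$, where the truth is $\mathrm{Ber}(p)$. For each $n\ge1$, divide $[0,1]$ into $n^4$ equal cells. A rival of level $n$ is indexed by a set $D$ of cells. It predicts $\mathrm{Ber}(pe^t)$ on these cells and $\mathrm{Ber}(p)$ on the others. Its prior mass is

$$\frac{a^{|D|}(1-a)^{n^4-|D|}}{2n(n+1)}.$$

The remaining mass $1/2$ is placed on $\theta^\star$.

*An ensemble that beats the truth.* By the Borel–Cantelli lemma, almost surely for all large $N$, the sampled prompts in $[0,1]$ occupy distinct cells of level $N$. Let $Q_1$ draw a rival of level $N$ by including cells independently. An empty cell is included with probability $a$, and a cell whose example has response $y$ is included with probability

$$a_y=\frac{a\phi(y)}{1-a+a\phi(y)}.$$

Writing $\mathrm{kl}$ for the Bernoulli relative entropy, we have

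$$a_y\,I(\log\rho(y))-\lambda\,\mathrm{kl}(a_y\|a)=\lambda\log(1-a+a\phi(y)). \tag{8}$$

Let $Q=(1-w)\delta_{\theta^\star}+wQ_1$, and define

$$G_w(y)=\Lambda\big((1-wa_y)\delta_0+wa_y\delta_{\log\rho(y)}\big)-\lambda w\,\mathrm{kl}(a_y\|a).$$

By (E3) and (8), we may fix $w>0$ with $g:=\mathbb E\,G_w(Y)>0$. Convexity of relative entropy gives

$$\mathcal G(Q)-\lambda\,\mathrm{KL}(Q\|\pi)\ge\sum_{i:\,x_i\ne x_0}G_w(y_i)-2N_0-\lambda\log\big(2N(N+1)\big).$$

Choose $\omega>0$ with $(1-\omega)g-2\omega\ge g/2$. The strong law, the near-optimality of $\widehat Q$ and $\mathrm{KL}\ge0$ yield $\liminf\mathcal G(\widehat Q)/N\ge g/2$.

All likelihood ratios are bounded by some constant $\bar\rho$, so (E2) gives $\mathcal G(\widehat Q)\le N\bar\rho\,\hat w$. Thus $\liminf\hat w>0$, and (6) completes the proof. ∎

**Proof of Example 1 and Corollary 1.** Condition (E1) is immediate, (E2) follows from Jensen's inequality, and the limits in (E3) follow by differentiating in $w$. Except for PAC$^m$-Bayes, the inequality in (E3) follows from $\log u\le u-1$. For PAC$^m$-Bayes, Frullani's integral gives

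$$\Lambda(\nu)=\int_0^\infty\Big[e^{-s}-\Big(\int e^{-se^t/m}\,d\nu(t)\Big)^m\Big]\frac{ds}s.$$

Bounding the $m$-th power below by its tangent at $e^{-s/m}$ yields $\Lambda(\nu)\le\int I_m\,d\nu$. The values of $\lambda^\star$ follow because $I_m(t)\sim mt$ as $t\to\infty$ for finite $m$.

If $\lambda^\star=1$, then $I(t)=t$, and (E2) and (E3) force $\Lambda(\nu)=\int t\,d\nu$. Every other loss has $\lambda^\star>1$, so Part 2 of Theorem 1 applies at $\lambda=1$. For $\ell_0$, Doob's theorem [7] states that the Bayesian posterior on a countable model concentrates almost surely on the true law whenever that law has positive prior mass. ∎

### A.3 Upper bounds

**Proof of Lemma 1.** We have $\mathfrak m(r)=\int_0^1I_M'(s\alpha\log r)\,ds$. On $[0,\infty)$, the function $I_M'(t)=e^t/(1+(e^t-1)/M)$ lies between $1$ and $\min(M,e^t)$, and its logarithmic derivative lies in $[0,1]$. This proves everything except one lower bound. For that bound, put $L=\min(M,r^{\alpha/2})$. Then

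$$I_M(\alpha\log r)\ge I_L(\alpha\log r)\ge L\log(r^\alpha/L)\ge\tfrac12L\,\alpha\log r.\qquad∎$$

For $L\in[1,\infty]$, define $\psi_L(v)=v$ if $v\le L$, and $\psi_L(v)=L(1+\log(v/L))$ otherwise. This is non-decreasing in $v$ and in $L$. It satisfies $\psi_L(v)\le v$ and $\psi_1(qv)=q\,\psi_{1/q}(v)$, and

$$L\log(1+v/L)\le\psi_L(v)\le2L\log(1+v/L)\qquad(v\ge0). \tag{9}$$

**Lemma 2 (Separating the members).** *If $v_1,\dots,v_M$ are real and their negative parts sum to at most $1$, then $\log(1+\sum_jv_j)\le\sum_j\psi_1(v_j)$.*

*Proof.* Let $U$ be the sum of the $k$ terms exceeding $1$, and let $U'\ge-1$ be the sum of the others. If $k=0$, use $\log(1+U')\le U'$. Otherwise $U>1$, so $\log(1+U+U')\le\log U+1+U'$. The claim follows from $U\le k\prod_{v_j>1}v_j$ and $1+\log k\le k$. ∎

In particular, for an equally weighted $M$-particle ensemble and any $u_\theta\ge0$,

$$\log\int u_\theta\,dQ\le\int\psi_M(u_\theta-1)\,dQ. \tag{10}$$

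With $M=\infty$, this holds for every $Q$.

Next let $g_\beta(t)=(e^{\beta t}-1)/\beta=\int_0^te^{\beta s}ds$. For every $t$, this is non-decreasing in $\beta>0$ and at least $t$.

**Lemma 3 (Exponential moment).** *Write $t=\log\rho_\theta(Z)$. Suppose that $f(Z)\le g_\beta(t)$, and that $f(Z)\le\sigma t$ whenever $t\ge0$, where $\sigma\ge1$. If $\beta+\sigma/\kappa\le(1+\alpha)/2$, then $\mathbb E\,e^{f/\kappa}\le e^{-\eta h^2(p_\theta)/\kappa}$.*

*Proof.* Put $\bar\beta=(1+\alpha)/2$. We first show that $\kappa(e^{f/\kappa}-1)\le g_{\bar\beta}(t)$.

Let $t\ge0$. We may assume $f>0$. Chebyshev's integral inequality for increasing functions gives

$$\kappa(e^{f/\kappa}-1)=f\int_0^1e^{sf/\kappa}ds\le t\int_0^1e^{s\beta t}ds\int_0^1e^{s\sigma t/\kappa}ds\le g_{\beta+\sigma/\kappa}(t).$$

If $t<0$, then

$$\kappa(e^{f/\kappa}-1)\le\kappa(e^{g_\beta(t)/\kappa}-1)=-\int_t^0e^{\beta s+g_\beta(s)/\kappa}ds\le g_{\beta+1/\kappa}(t).$$

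Finally, Hölder's inequality gives

$$\mathbb E\rho_\theta^{\bar\beta}\le(\mathbb E\sqrt{\rho_\theta})^\eta(\mathbb E\rho_\theta)^\alpha\le1-\eta h^2(p_\theta).$$

Hence $\mathbb E\,g_{\bar\beta}(t)\le-\eta h^2(p_\theta)$, and the claim follows. ∎

**Proof of Theorem 2.** Set

$$f_\theta=\frac1\alpha\,\psi_M\big(\min(\rho_\theta,r)^\alpha-1\big),\qquad R(z)=\log_+\frac1{r\,p^\star(y\mid x)}.$$

Since $p_\theta\le1$, we have $\rho_\theta\le\min(\rho_\theta,r)\,e^R$. By (10),

$$\alpha^{-1}\log A(z)\le\int f_\theta(z)\,dQ+R(z). \tag{11}$$

With $t=\log\rho_\theta$, we have $f_\theta\le g_\alpha(t)$. For $t\ge0$, (9) and Lemma 1 give $f_\theta\le2\mathfrak m(r)t$. Lemma 3 therefore shows that (5) holds with $b=\eta$ and $\kappa=4\mathfrak m(r)/\eta$. Together with (11),

$$\eta N\,\mathcal H(\widehat Q)\le\kappa\,\mathrm{KL}(\widehat Q\|\pi)-\mathcal G(\widehat Q)+\sum_iR(z_i)+\kappa\log W.$$

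If $\lambda\ge\kappa$, the first two terms are at most $\lambda\,\mathrm{pen}(Q)-\mathcal G(Q)$ for every allowed $Q$. Jensen's inequality gives $-\mathbb E\,\mathcal G(Q)\le N\int\mathbb E[-\log\rho_\theta]\,dQ$, and taking expectations proves the first claim.

For the second claim, take $\pi$ uniform, so that $\mathrm{KL}(\widehat Q\|\pi)\le\log K$, and use $\mathcal G(\widehat Q)\ge0$. ∎

### A.4 Sharpness

**Lemma 4 (A memorising family).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r\ge S\ge2$, let $s\ge1$ be an integer, put $F=\psi_M(r^\alpha-1)/\alpha$, and suppose that $N\ge192\,sFr/S$. Then there is a well-specified family of $K$ models with $S$ responses such that*

$$\log(2K)\le C_0\,s\log r,\qquad |\log\rho_\theta|\le\log\max(r,3).$$

*For the prior that gives mass $1/2$ to $\theta^\star$ and is uniform on the rivals, and for every $0\le\lambda\le c_0\mathfrak m(r)$,*

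$$\mathbb E\,h^2(p_{\widehat Q})\ge c_0\,sF/N.$$

*If $r^\alpha-1\le M$ and $\lambda=0$, this also holds with learned weights.*

*Proof.* Put $\xi=r^\alpha-1$ and $k=\min(M,\lceil r^\alpha\rceil)$, so that $\psi_k(\xi)=\psi_M(\xi)$. By (9),

$$\mathfrak m(r)\log r\le F\le2\,\mathfrak m(r)\log r. \tag{12}$$

We also have $k\le3F$. Indeed, if $\xi\ge1$, then $F\ge\min(M,\xi)\ge k/3$. Otherwise $k\le2$ and $F\ge\log2$.

*The family.* Give $x_0$ probability $\omega=sF/(128N)$. Add $s$ blocks, each consisting of $n=\lceil2^{14}r^4\rceil$ equally likely prompts. On these prompts the truth gives probability $1/(2r)$ to each of the *rare* responses $1,\dots,S-1$, and the remaining probability to $0$.

Choose the probability $\zeta$ of each block so that it contains $8k$ rare examples in expectation. Then $N\zeta\le32kr/S\le32r^2$. The assumption on $N$ gives $s\zeta\le1/2$ and $\omega\le1/2$, so these probabilities are admissible.

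A rival selects at most one pair (prompt, rare response) in each block. It raises the probability of that response to $1/2$, which is a likelihood ratio of $r$. It rescales the other responses at that prompt by a common factor in $[1/2,1]$. On all other block prompts it agrees with the truth. There are $(1+n(S-1))^s$ rivals, which gives the bound on $K$.

*A lower bound on the gain.* Call two examples in a block a *collision* if they share a prompt. The expected number of collisions per block is at most $(N\zeta)^2/(2n)\le1/32$. Call a block *good* if it has no collision and at least $k$ rare examples. By Chebyshev's inequality, a block is good with probability at least $1-8/49-1/32\ge3/4$.

Choose $k$ rivals that select $k$ different rare examples in each good block and select nothing elsewhere. Let $Q_1$ be an allowed ensemble supported on them, giving each a weight of at least $1/(2k)$. By concavity and (9), each good block contributes at least

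$$\frac k\alpha\log\Big(1+\frac{\xi}{2k}\Big)\ge\frac{\psi_k(\xi)}{4\alpha}=\frac F4$$

to $\mathcal G(Q_1)$. The other blocks contribute zero, and $x_0$ contributes at least $-2N_0$.

For small $c_0$, (12) gives $\lambda\,\mathrm{pen}(Q_1)\le\lambda\log(2K)\le sF/64$. Since $\mathbb E[2N_0]=sF/64$ and penalties are non-negative,

$$\mathbb E\,\mathcal G(\widehat Q)\ge sF\Big(\frac3{16}-\frac1{64}-\frac1{64}\Big)=\frac{10}{64}\,sF.$$

*An upper bound on the gain.* Let $D$ be the total number of collisions. At most $s+D$ examples coincide with the pairs selected by any one rival. Thus (10) gives

$$\mathcal G(\widehat Q)\le\hat w\,sF+DF+2N_0.$$

If $\xi\le M$, then $F=\xi/\alpha$, and the same bound holds for arbitrary weights because $\log A\le A-1$.

Combining the two bounds gives $\mathbb E\hat w\ge(10-2-1)/64$. The result follows from (6) and $\mathbb E\hat w^2\ge(\mathbb E\hat w)^2$. ∎

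**Proof of Theorem 3.** *Upper bound.* Apply Theorem 2 with $r=2S/(\eta\Delta)$ and $\lambda=\kappa$. Then $\tau(r)/\eta\le\Delta/2$, and Lemma 1 gives $\kappa\le8\,\mathfrak m(S/\Delta)/\eta^2$. The risk is therefore at most $\Delta$ once $N\ge16\,\eta^{-3}\mathfrak m(S/\Delta)\,d/\Delta$. The unregularised case is identical.

*Lower bound.* Let $S\le r\le S/\Delta$, and put

$$s=\Big\lfloor\frac d{C_0\log r}\Big\rfloor\ge1,\qquad N=\lceil192\,sFr/S\rceil.$$

By (12), $sF\asymp\mathfrak m(r)d$ and $sF/N\asymp S/r$, with absolute constants. We claim that for every $\lambda\ge0$, some problem of complexity $d$ has predictive risk at least $c_1S/r$, where $c_1\le1$ is absolute.

For $\lambda\le c_0\mathfrak m(r)$, this is Lemma 4. That family has at most $e^d$ models, which also covers the unregularised statement.

For $\lambda>c_0\mathfrak m(r)$, use a single rival that differs from the truth only at $x_0$. Take $\pi(\theta^\star)=e^{-d}$ and $\omega=\min\{1,\lambda d/(8N)\}$. Comparing $\widehat Q$ with the point mass at the rival gives

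$$(1-\hat w)d-\log2\le\mathrm{pen}(\widehat Q)\le-\log(1-e^{-d})+2N_0/\lambda.$$

For $d\ge4$ this yields $\mathbb E\hat w\ge1/2$. By (6), the risk is at least $\omega/32\ge c_1S/r$, which proves the claim.

Now choose $r=c_1S/(2\Delta)$, which is admissible for $\Delta\le c_1/2$. Every $\lambda$ then has worst-case risk at least $2\Delta$ at this $N$. By Lemma 1, $N\ge c\,\mathfrak m(S/\Delta)\,d/\Delta$. ∎

### A.5 Poisoning

In this subsection $z_1,\dots,z_N$ denote the clean examples, while $\widehat Q$ is fitted to the corrupted sample.

**Proof of Proposition 1.** Let $A=\int\rho_\theta^\alpha\,d\widehat Q$, and compare $\widehat Q$ with $(\widehat Q+\delta_{\theta^\star})/2$. Optimality and convexity of relative entropy give

$$\frac1\alpha\sum_{z\text{ observed}}\log\frac{2A(z)}{1+A(z)}\ge\frac\lambda2\big(\mathrm{KL}(\widehat Q\|\pi)-d\big).$$

On a poisoned example the logarithm is at most $\log2$. On a retained example it is at most $\frac12\log A$, to which (11) applies. On a removed example, $f_\theta\ge-1/\alpha$ and $R\ge0$. Hence

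$$\lambda\,\mathrm{KL}(\widehat Q\|\pi)-\int\sum_if_\theta(z_i)\,d\widehat Q\le\lambda d+\sum_iR(z_i)+\frac{(1+2\log2)\,\varepsilon N}\alpha.$$

Insert this into (5), using $\kappa\le\lambda$, and take expectations. ∎

**Proof of Theorem 4.** *Upper bound.* Take $f_\theta$ as in Theorem 2 with $r=e^B$, so that (11) holds without $R$. The gain of $\widehat Q$ on the observed sample is non-negative. A poisoned example contributes at most $B$ to it, and $f_\theta\ge-B$ on a removed example. Thus $\int\sum_if_\theta(z_i)\,d\widehat Q\ge-2\varepsilon NB$. Now apply (5) with a uniform prior.

*Lower bound.* Give each rival $j$ a *trigger*, which is a prompt with binary responses and clean probability zero. There the truth gives the response $1$ probability $e^{-B}/2$, rival $j$ gives it probability $1/2$, and the other rivals agree with the truth. The poison consists of triggers with response $1$.

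By Markov's inequality, $N_0\le2N\omega$ with probability at least $1/2$. If this event forces $\hat w=1$, then (6) gives risk at least $\omega/16$. We use two attacks.

(a) Take one rival and $\lfloor\varepsilon N\rfloor\ge\varepsilon N/2$ poisoned examples. The gain is concave in the weight of the rival, and its derivative at weight $1$ is at least

$$\lfloor\varepsilon N\rfloor\frac{1-e^{-\alpha B}}\alpha-2N_0\ge\frac{\varepsilon N}4\min\Big(B,\frac1\alpha\Big)-4N\omega.$$

This is positive for $\omega=\min\{1,\varepsilon\min(B,1/\alpha)/32\}$. Hence $\hat w=1$, with either equal or learned weights.

(b) Take $M$ rivals and $n=\lfloor\varepsilon N/M\rfloor\ge\varepsilon N/(2M)$ poisoned examples per trigger. If a particle sits at $\theta^\star$, then some rival $j$ is absent. Moving that particle to $j$ gains $nB\mathfrak m/M$ on trigger $j$ and changes nothing on the other triggers. On each example at $x_0$ it loses at most $(3^\alpha-1)/(\alpha M)\le2/M$. For $\omega=\min\{1,\varepsilon B\mathfrak m/(16M)\}$ the move is a strict improvement, so $\hat w=1$.

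The better of the two attacks gives the stated bound.

Finally, if $M\le e^{\alpha B/2}$, then $\mathfrak m\ge M/2$ by Lemma 1, so $\Gamma_{\rm eq}\ge B/2$. This implies the last claim when $2\mathfrak m\ge e$. When $2\mathfrak m<e$ we have $M\le2$: for $M=1$, $\Gamma_{\rm eq}\ge B$, and for $M=2$, $B\mathfrak m/M\ge B-(\log2)/\alpha$ with $\alpha B\ge1$, so again $\Gamma_{\rm eq}\ge B$. If instead $M>e^{\alpha B/2}$, Lemma 1 gives $\alpha B\le2\log(2\mathfrak m)$, so $\min(B,1/\alpha)\ge B/(2\log(2\mathfrak m))$. ∎

**Proof of Theorem 5.** *Upper bound.* Write $\widehat Q=\sum_{j=1}^Mq_j\delta_{\theta_j}$, allowing zero weights. Put $\xi_\theta=\rho_\theta^\alpha-1$ and $v_j=q_j\xi_{\theta_j}$, so that $A=1+\sum_jv_j$.

Let $L_j$ be the least power of two that is at least $\min(1/q_j,e^B)$. Then $\sum_jq_jL_j\le2M$, and there are at most $2B+2$ possible levels. For each $j$, either $L_j\ge1/q_j$ or $L_j\ge\xi_{\theta_j}$ everywhere.

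In each case below we choose functions $f_{L,\theta}$ that satisfy Lemma 3 with $\beta=\alpha+\eta/4$, a slope $\sigma_L$, and $\kappa_L=4\sigma_L/\eta$. Define

$$U=\max_{\theta,L}\frac1{\kappa_L}\Big(\sum_if_{L,\theta}(z_i)+\eta Nh^2(p_\theta)\Big)_+.$$

Then $\mathbb Ee^U\le1+K(2B+2)$, so $\mathbb EU\le C\log K$. With $\bar f=\sum_jq_jf_{L_j,\theta_j}$, we obtain

$$\eta N\,\mathcal H(\widehat Q)\le-\sum_i\bar f(z_i)+\frac{4U}\eta\sum_jq_j\sigma_{L_j}. \tag{13}$$

*Case 1: $M<32/\eta$ or $\alpha B<1$.* Take $f_{L,\theta}=\psi_L(\xi_\theta)/\alpha$. By (9) and Lemma 1, we may take $\sigma_L=2\min(L,e^{\alpha B})$, so $\sum_jq_j\sigma_{L_j}\le128/\eta$. Lemma 2 gives $\alpha^{-1}\log A\le\bar f$. As in Theorem 4, it follows that $-\sum_i\bar f(z_i)\le2\varepsilon NB$. In this case $B\le32\,\Gamma_{\rm lw}/\eta$, so (13) gives the result.

*Case 2: $M\ge32/\eta$ and $\alpha B\ge1$.* Put $\gamma=2/(M+1)\le\eta/16$ and

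$$f_{L,\theta}=\frac1\alpha\Big[\min(\xi_\theta,3L)+\gamma\min\big(\xi_\theta^2,|\psi_L(\xi_\theta)|\big)\Big].$$

We first check the hypotheses of Lemma 3. Let $p=1+4\gamma\le2$. The convex function $((1+\xi)^p-1)/p-\xi$ vanishes at $0$ together with its derivative, and its second derivative is at least $2\gamma$ on $(-1,1]$. It is therefore at least $\gamma\min(\xi^2,|\xi|)$ for all $\xi\ge-1$. Hence $f_{L,\theta}\le g_{p\alpha}(t)\le g_\beta(t)$.

For $0\le t\le B$, (9) gives $f_{L,\theta}\le\sigma_Lt$ with

$$\sigma_L=\mathrm{LM}\big(\min\{e^{\alpha B},4L\}\big)+4L/M.$$

The function $\mathrm{LM}$ is increasing and concave, and $\mathrm{LM}(8u)\le8\,\mathrm{LM}(u)$. Jensen's inequality therefore gives $\sum_jq_j\sigma_{L_j}\le16\,\mathfrak n$.

We now use optimality. Move atom $j$ to $\theta^\star$, and average the resulting measure with $\delta_{\theta^\star}$. This ensemble has at most $M$ atoms, and its value of $A$ is $(1+A-v_j)/2$. Comparing it with $\widehat Q$ and averaging over $j$ gives $\sum_{z\text{ observed}}\Phi(z)\ge0$, where

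$$\Phi=\frac1M\sum_j\log\frac{2A}{1+A-v_j}=\log\frac{2A}{1+A}-\frac1M\sum_j\log(1-b_j),\qquad b_j=\frac{v_j}{1+A}.$$

Since $\sum_j(v_j)_+\le A$, we have $1+A-v_j\ge1$, and at most one $b_j$ exceeds $1/2$. Thus on every example, including the poisoned ones,

$$\Phi\le\log4+\alpha B/M. \tag{14}$$

For the retained examples we need a finer bound. Put $\chi(v)=\min(v^2,|\psi_1(v)|)$. Then

$$-\log(1-b_j)\le b_j+\chi(v_j).$$

For $b_j\le1/2$, this follows from $-\log(1-b_j)\le b_j+b_j^2$ and $b_j^2\le\min(v_j^2,1)$. For $b_j>1/2$, we have $v_j>1$ and $-\log(1-b_j)\le\log(1+v_j)\le\chi(v_j)$.

Next, $\log\frac{2A}{1+A}\le\frac{A-1}{A+1}=\sum_jb_j$, and

$$\frac{A-1}{A+1}\le\frac12\sum_j\min(v_j,3).$$

Indeed, the left side is at most $\min\{(A-1)/2,1\}$. The right side equals $(A-1)/2$ unless some $v_j>3$, in which case it is at least $1$. Combining these bounds,

$$\Phi\le\frac{M+1}{2M}\sum_j\big[\min(v_j,3)+\gamma\chi(v_j)\big]\le\frac{M+1}{2M}\,\alpha\bar f. \tag{15}$$

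Use (14) on poisoned examples, (15) on retained examples, and $\bar f\ge-1/\alpha$ on removed examples. This gives

$$-\sum_i\bar f(z_i)\le4\varepsilon N\Big(\frac1\alpha+\frac BM\Big)\le8\,\varepsilon N\,\Gamma_{\rm lw}.$$

Inserting this into (13) proves the upper bound.

*Lower bound.* It suffices to treat the two terms of $\mathcal E$ separately.

If $\alpha B<2M$, then $\Gamma_{\rm lw}\le3\min(B,1/\alpha)$, and attack (a) gives the poisoning term. Otherwise $\Gamma_{\rm lw}\le2B/M$, and we use the family and poison of attack (b). Suppose that $\theta^\star$ has positive weight, so that some rival $j$ is absent. Move that weight to $j$, and average the resulting measure with the point mass at $j$.

Each example at trigger $j$ gains at least $B-(\log2)/\alpha$. Each example at another trigger loses at most $(\log2)/\alpha$. On the event $N_0\le2N\omega$, the total gain therefore increases by at least

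$$n\big(B-M(\log2)/\alpha\big)-2N_0\ge nB/2-4N\omega.$$

This is positive for $\omega=\min\{1,\varepsilon B/(32M)\}$. Hence $\hat w=1$ with probability at least $1/2$, and (6) gives the poisoning term.

For the estimation term, use no poison and apply Lemma 4 with

$$r=\min\{e^B,(M+1)^{1/\alpha}\},\qquad S=\lfloor r\rfloor,\qquad s=\lfloor c'\log K/\log r\rfloor,$$

where $c'$ is a small absolute constant. Then $r^\alpha-1\le M$, and $F=\mathrm{LM}(r^\alpha)\log r$ lies between $\mathfrak n\log r$ and $2\mathfrak n\log r$. The assumptions $\log K\ge CB$ and $\mathcal E\le1$ ensure that $s\ge1$ and $N\ge192\,sFr/S$. The resulting family is a $(K,B)$-family, and its risk is at least $c_0sF/N\ge c\,\mathfrak n(\log K)/N$. ∎

## Appendix B. Related work

**Fractional posteriors and Bayesian inconsistency.** For the linear loss $\ell_0$, it is classical that $\lambda>1$ gives consistency under a prior mass condition alone [3, 5, 19, 20]. Inequality (5) is the change-of-measure argument of that literature, in the form used by Zhang [20], and Part 1 of Theorem 1 extends it to non-linear losses. The idea of defeating a posterior with models that track the sample appears in Barron, Schervish and Wasserman [4], where the truth has no prior atom, and in Grünwald and Langford [8], where the model is misspecified. In our examples the model is correct, the truth has mass $1/2$, and ordinary Bayes is consistent.

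**Predictively oriented posteriors.** Masegosa [13] and Morningstar, Alemi and Dillon [16] derive ensemble objectives from PAC-Bayesian bounds on the predictive risk. McLatchie et al. [14] and Javeed et al. [9] give predictive guarantees at $\alpha=1$. McLatchie et al. [15] study Gibbs posteriors over $m$-component mixtures and obtain a complexity term of order $m\,\mathrm{KL}/N$, which parallels the threshold $\lambda^\star=m$ in Example 1. Our results add necessity, and give the sharp dependence on $\alpha$, $M$ and $S$ between the two endpoints.

**Jointly trained ensembles.** The loss (1), its particle approximation and the proposed quarantine mechanism are due to [6]. Jeffares et al. [10] show that members of a jointly trained ensemble can inflate their diversity in ways that do not generalise. Lemma 4 gives a mechanism of this kind, whose effect matches the upper bound of Theorem 2. Lin et al. [12] study the optimisation landscape of particle mixtures, which we do not address.

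**Robust estimation.** Comparing an estimator with its midpoint with the truth is a standard device for convex models [18]. Baraud and Birgé [1] relate maximum likelihood over such models to $\rho$-estimation. Proposition 1 applies the midpoint comparison to powers of the likelihood, and Theorem 5 adapts it to a bounded number of atoms. Estimators built from bounded pairwise tests [1, 2, 11] attain error of order $\varepsilon+(\log K)/N$ under contamination, but they require min–max optimisation. Rohatgi et al. [17] show that log-loss training of a single model amplifies misspecification by a factor that grows with the sequence length. Theorems 4 and 5 quantify how much of the corresponding amplification under poisoning is removed by training an $\alpha$-Rényi ensemble.
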